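# Regenerator Location Beyond Paths and Rings: A Complexity Dichotomy for Uncapacitated Optical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this study, we classify the network topologies on which the uncapacitated regenerator location problem, with free routing and node-dependent placement costs, can be solved efficiently. Yıldız and Karaşan (2017) gave polynomial algorithms for paths and rings when regenerator usage is free. Under the same cost assumption, we solve the problem on any $n$-node network in time $n^{O(\kappa)}$ times a polynomial in the input length. Here $\kappa$ is the largest number of chains of degree-two nodes in a block. It equals one on trees and two on rings, and it is at most $m$ on every subdivision of a graph with $m$ edges. Conversely, consider a class of networks closed under taking connected subgraphs and under inserting and suppressing degree-two nodes. If $\kappa$ is unbounded on the class, the problem is strongly NP-hard on it. Under the Exponential Time Hypothesis, the exponent $O(\kappa)$ is optimal up to a constant factor. Finally, every fixed positive usage cost makes the problem strongly NP-hard on paths and on rings.

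**Keywords:** optical networks; regenerator location; complexity dichotomy; dynamic programming

## 1. Introduction

An optical signal can travel only a limited distance before it has to be regenerated. Regeneration sites are expensive, so an operator wants the cheapest set of sites through which all traffic can be routed. Real networks are rarely a single line or ring. They contain long chains of intermediate sites, access trees and interconnected rings, and it is natural to ask which of these features make the location problem difficult.

Chen et al. (2009) prove that regenerator location is NP-hard in general networks, and Chen et al. (2015) study a version with designated terminals and candidate sites. Flammini et al. (2011) give polynomial algorithms for trees and rings with unit costs, unit lengths and prescribed routes. Hartstein et al. (2016) minimize the number of sites under a hop limit. They obtain algorithms and hardness results in terms of treewidth, the hop limit, the number of requests and the node load.

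The closest work is that of Yıldız and Karaşan (2017), who introduce the regenerator location problem in flexible optical networks (RLP-FON) and its uncapacitated version (RLP-FON-U). They show that RLP-FON is NP-hard on trees (their Theorem 2). They also solve RLP-FON-U in polynomial time on paths and rings, with arbitrary lengths and placement costs and with free routing, provided that the usage cost $\eta$ is zero (their Theorems 6 and 7). These theorems leave open which other topologies are tractable and whether $\eta=0$ is needed.

Several ideas from neighboring problems enter our arguments. Kolen (1983) solves minimum-cost covering by balls on trees, and the tree case of our algorithm can also be derived from his result and Lemma 1 below. Labeling nodes by their nearest facility is a standard device on trees (see Tamir 1996). Keeping a bounded amount of information for each subdivided edge is used by Fomin et al. (2020) for the $H$-graphs of Bíró et al. (1992), and by Feldmann and Lampis (2025) for Steiner forest. The complexity of our problem nevertheless differs from that of edge-weighted Steiner forest. The latter is polynomial on series-parallel graphs (Bateni et al. 2011), whereas ours turns out to be hard on networks with a single cycle.

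Our contributions concern RLP-FON-U with node-dependent placement costs. We:

- Solve the problem with $\eta=0$ on every network in time $n^{O(\kappa)}$ times a polynomial (Theorem 1). This extends the path and ring theorems to all networks with bounded $\kappa$, including trees and subdivisions of any fixed backbone.
- Prove that the extension is maximal unless P = NP. With $\eta=0$, the problem is strongly NP-hard on every topology class (Definition 3) on which $\kappa$ is unbounded (Theorems 2, 3 and 6).
- Show that the exponent cannot be lowered to $o(\kappa)$ under the Exponential Time Hypothesis (Theorem 4).
- Show that every fixed $\eta>0$ makes the problem strongly NP-hard on paths and rings with unit edge lengths, when the reach is part of the input (Theorem 5).

To the best of our knowledge, neither the classification nor the hardness on paths has appeared before.

## 2. Mathematical Model

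In this section, we define the problem, restate it in terms of balls, and present the algorithm.

### 2.1. Problem Definition and Notation

Let $G=(N,E)$ be a connected simple graph with $n\ge2$ nodes. All data are rational. The optical reach is $\Delta>0$, and each edge $e$ has a length $0\le l(e)\le\Delta$. Since there are no capacities, only the modulation level with the longest reach matters. Node $v$ has a placement cost $h_v\ge0$, and we write $h(R)=\sum_{v\in R}h_v$. Each regeneration of a demand costs $\eta\ge0$. The demand set $D$ consists of node pairs.

Two nodes are *within reach* if their shortest-path distance $\operatorname{dist}$ is at most $\Delta$. A *light-path* for a demand $(s,t)$ is a sequence $s=v_0,v_1,\dots,v_{q+1}=t$ in which consecutive nodes are within reach. The nodes $v_1,\dots,v_q$ are its *stops*. A set $R\subseteq N$ *serves* the demand if some light-path has all its stops in $R$. We call $R$ *feasible* if it serves every demand.

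**Definition 1.** *RLP-FON-U* asks for a feasible set $R$ minimizing $h(R)+\eta\sum_{d\in D}q_d(R)$, where $q_d(R)$ is the least number of stops of a light-path for $d$ with all stops in $R$.

A *block* of $G$ is a bridge or a maximal 2-connected subgraph.

**Definition 2.** The *junctions* of $G$ are its cut nodes and its nodes of degree other than two. A block with fewer than two such nodes is a cycle, and we declare further nodes of it to be junctions until it has two. The junctions split each block into *chains*, which are paths that join two distinct junctions and have no junction in their interior. The largest number of chains in a block is denoted by $\kappa(G)$.

Trees have $\kappa=1$ and rings have $\kappa=2$. A subdivision of a graph with $m$ edges has $\kappa\le m$, even after arbitrary trees are attached at the original nodes. Gluing two networks at a junction gives the larger of their two values. Thus bounded $\kappa$ does not limit the number of cycles.

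**Definition 3.** A *topology class* is a class of connected simple graphs that is closed under taking connected subgraphs, subdividing an edge, and undoing a subdivision.

Examples are the paths, the paths together with the rings, the trees, the cacti and the planar graphs.

### 2.2. Ball Formulation

For the rest of Section 2, let $\eta=0$. We first make two simplifications.

- All lengths are positive. To achieve this, scale the lengths and $\Delta$ to integers, and then replace $l(e)$ by $nl(e)+1$ and $\Delta$ by $n\Delta+n-1$. A simple path has at most $n-1$ edges, so the same pairs remain within reach.
- Demands whose ends are within reach are deleted. We assume that some demand remains, so that every feasible set is nonempty.

We regard each edge as a segment of length $l(e)$ and put $\rho=\Delta/2$. The *ball* $B(v)$ consists of all points of the network at distance at most $\rho$ from node $v$. Two nodes are within reach exactly when their balls meet. Let $U(R)=\bigcup_{r\in R}B(r)$.

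A set $Z$ of points *connects* the demand $(s,t)$ if $B(s)\cup Z\cup B(t)$ contains an arc, that is, a simple curve, from $s$ to $t$. All the sets we consider are finite unions of closed segments, so their connected components are arcwise connected.

**Lemma 1.** *For a demand $(s,t)$ and a set $R\subseteq N$, the following are equivalent: (i) $R$ serves the demand; (ii) $U(R)$ connects it; (iii) some component of $U(R)$ meets both $B(s)$ and $B(t)$.*

**Proof.** Balls are closed and connected. Hence the components of a finite union of balls correspond to the components of their intersection graph. Statement (i) says that $s$ and $t$ are joined in the intersection graph of the balls of $R\cup\{s,t\}$, which is (ii). Since $B(s)$ and $B(t)$ are disjoint, this happens exactly when some component of the intersection graph for $R$ contains a ball meeting $B(s)$ and a ball meeting $B(t)$, which is (iii). □

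Consider a chain $C$ of length $L$ with ends $a$ and $b$. We identify it with $[0,L]$, with $a$ at $0$, and write $x_v$ for the coordinate of an interior node $v$. A shortest path from a node to a point of $C$ either stays in the interior of $C$ or arrives through $a$ or $b$. Therefore

$$B(v)\cap C=I_a(v)\cup I_b(v)\cup I(v),\tag{1}$$

where

$$I_a(v)=[0,\ \rho-\operatorname{dist}(v,a)],\qquad I_b(v)=[L-\rho+\operatorname{dist}(v,b),\ L],\qquad I(v)=[x_v-\rho,\ x_v+\rho].$$

All three intervals are intersected with $[0,L]$, and a reversed interval is empty. The interval $I(v)$ is empty unless $v$ is interior to $C$. Let $\Gamma_C$ be the set of endpoints of these intervals over all $v\in N$. It has $O(n)$ points.

We call a component of $U(R)\cap C$ *outer* if it meets $[0,\rho]\cup[L-\rho,L]$, and *inner* otherwise. Let $Z_C(R)$ be the union of the outer components, and let $Z(R)$ be the union of the sets $Z_C(R)$ over all chains.

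A demand is *local* if both of its ends are interior to the same chain. If $(s,t)$ is local and $x_s<x_t$, its *gap* is the nonempty interval $[x_s+\rho,\ x_t-\rho]$. The next lemma shows that, apart from the gaps, four intervals per chain decide which demands are served.

**Lemma 2.** *Each $Z_C(R)$ is a union of at most four closed intervals with endpoints in $\Gamma_C$. Moreover, $R$ serves a demand if and only if $Z(R)$ connects it, or it is local and its gap lies in $U(R)$.*

**Proof.** By (1), all components of $U(R)\cap C$ have endpoints in $\Gamma_C$. A component containing neither $0$ nor $L$ contains an untruncated interval $I(v)$, so its length is at least $2\rho$. If three components met $[0,\rho]$, the middle one would contain neither $0$ nor $L$ and would lie inside $(0,\rho)$, which is impossible. The same holds at the other end. This proves the first claim.

Either of the two stated conditions implies that $U(R)$ connects the demand, so $R$ serves it by Lemma 1.

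Conversely, suppose that $R$ serves $(s,t)$, and let $K$ be a component of $U(R)$ meeting both $B(s)$ and $B(t)$. An inner component contains no junction, so it is an entire component of $U(R)$. Hence either $K\subseteq Z(R)$, in which case $Z(R)$ connects the demand, or $K$ is an inner component of some chain $C$.

In the latter case $K\subseteq(\rho,L-\rho)$, so $K$ meets no interval $I_a(v)$ or $I_b(v)$. By (1), it meets $I(s)$ and $I(t)$. Thus the demand is local, and the interval $K$ contains its gap. □

### 2.3. Solution Approach

We use two standard facts about blocks. First, for distinct nodes $s$ and $t$ there are blocks $Q_1,\dots,Q_m$ and nodes $s=c_0,c_1,\dots,c_m=t$ with the following property: every arc from $s$ to $t$ is a concatenation of arcs from $c_{i-1}$ to $c_i$ inside $Q_i$. We say that $(s,t)$ *crosses* these blocks. A set $Z$ *connects $(s,t)$ in $Q_i$* if

$$Q_i\cap\big(B(s)\cup Z\cup B(t)\big)$$

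contains an arc from $c_{i-1}$ to $c_i$. Thus $Z$ connects a demand if and only if it connects it in every block that the demand crosses. A local demand crosses only one block.

Second, all paths from a node $r$ to a block $Q$ first meet $Q$ in the same node $\pi_Q(r)$. This node is $r$ itself if $r\in Q$, and it is a cut node otherwise.

A *configuration* of a block $Q$ specifies:

- for each junction $a$ of $Q$, a node $p(a)\in N$, intended to be the regenerator nearest to $a$;
- for each chain $C$ of $Q$, a union $Z_C$ of at most four closed intervals with endpoints in $\Gamma_C$.

Let $Z_Q$ be the union of these sets $Z_C$. An interior node of a chain of $Q$ is *required* if it equals $p(a)$ for some junction $a$ of $Q$. For each chain $C$ of $Q$, let $Y_C$ be the union of $Z_C$ and the gaps of those local demands of $C$ that $Z_Q$ does not connect in $Q$.

The configuration is *admissible* if it satisfies three conditions.

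**(A)** For every junction $a$ of $Q$, if $c=\pi_Q(p(a))$ is a junction, then $p(c)=p(a)$.

**(B)** The set $Z_Q$ connects in $Q$ every nonlocal demand that crosses $Q$.

**(C)** For every chain $C$ of $Q$, with ends $a$ and $b$, there is a set $R_C$ of interior nodes that contains the required nodes of $C$ and satisfies

$$Y_C\subseteq I_a(p(a))\cup I_b(p(b))\cup\bigcup_{v\in R_C}I(v).\tag{2}$$

For an admissible configuration, $R_C$ will denote a cheapest such set.

A *plan* chooses an admissible configuration for every block, so that blocks sharing a junction give it the same label $p$. The plan determines the set

$$R=\{a:\ a\text{ is a junction and }p(a)=a\}\ \cup\ \bigcup_C R_C,\tag{3}$$

and the cost of the plan is $h(R)$.

**Lemma 3.** *The set determined by a plan is feasible. Conversely, for every feasible set $R^*$ there is a plan of cost at most $h(R^*)$.*

**Proof.** Take a plan, and let $R$ be given by (3). We first show that $r=p(a)$ belongs to $R$ for every junction $a$. This is clear if $r=a$.

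Otherwise, let $Q_1,\dots,Q_m$ and $a=c_0,\dots,c_m=r$ be the blocks and nodes between $a$ and $r$. We have $\pi_{Q_i}(r)=c_i$. Applying (A) successively gives $p(c_i)=r$ for all $i<m$. If $r$ is a junction, one more application gives $p(r)=r$. If it is not, then $r$ is required in $Q_m$. In both cases $r\in R$.

By (1) and (2), every $Y_C$ now lies in $U(R)$, and hence so does every $Z_Q$. By (B), $U(R)$ connects every nonlocal demand. A local demand is either connected by $Z_Q$ or has its gap in $Y_C$. So $R$ is feasible by Lemma 1.

For the converse, let $p(a)$ be the node of $R^*$ nearest to $a$, with ties broken by a fixed order on $N$. Let $Z_C=Z_C(R^*)$. By Lemma 2, these choices define configurations. A junction in $U(R^*)$ belongs to an outer component of every chain ending at it, so $Z_Q=Z(R^*)\cap Q$. We check the three conditions.

- *Condition (A).* Let $r=p(a)$, and let $c=\pi_Q(r)$ be a junction. Every path from $a$ to $r$ passes through $c$. Suppose that $r'=p(c)\ne r$. Then
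$$\operatorname{dist}(a,r')\le\operatorname{dist}(a,c)+\operatorname{dist}(c,r')\le\operatorname{dist}(a,c)+\operatorname{dist}(c,r)=\operatorname{dist}(a,r).$$
Either the second inequality is strict or $r'$ precedes $r$ in the fixed order. Both contradict the choice of $p(a)$.
- *Condition (B).* By Lemma 2, $Z(R^*)$ connects every nonlocal demand. It therefore does so in every block that the demand crosses.
- *Condition (C).* By Lemma 2, $Y_C\subseteq U(R^*)$. The nodes of $R^*$ interior to $C$ include the required ones. With these nodes in place of $R_C$, the right side of (2) equals $U(R^*)\cap C$, by (1) and the choice of the labels. So (C) holds, and $R_C$ costs no more than these nodes.

Finally, $p(a)=a$ holds only if $a\in R^*$. Hence the plan costs at most $h(R^*)$. □

It remains to find a cheapest plan.

**Theorem 1.** *An RLP-FON-U instance with $\eta=0$ can be solved in time $n^{O(\kappa(G))}$ times a polynomial in the input length.*

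**Proof.** Write $\kappa=\kappa(G)$. A block has at most $\kappa$ chains and at most $\kappa+1$ junctions. There are $O(n^8)$ choices for each $Z_C$, so a block has $n^{O(\kappa)}$ configurations.

Each configuration can be processed in polynomial time. Condition (A) is checked directly. Condition (B) and the construction of $Y_C$ need only connectivity tests on polynomially many segments.

For (C), all intervals in (2) have endpoints in $\Gamma_C$. It therefore suffices to cover those points of $Y_C$ that belong to $\Gamma_C$ or are midpoints of consecutive points of $\Gamma_C$. We discard the points covered by $I_a(p(a))$, by $I_b(p(b))$ or by a required node. What remains is a minimum-cost cover of $O(n)$ points on a line by intervals. Its constraint matrix has consecutive ones and is totally unimodular, so it is solvable in polynomial time.

Now fix a junction $a_0$, and call $\pi_Q(a_0)$ the *top* of block $Q$. Every junction other than $a_0$ is a non-top junction of exactly one block. For a junction $a$ and a node $r$, define

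$$\Phi(a,r)=h_a\,\mathbf 1[r=a]+\sum_{Q\text{ with top }a}\min\Big\{\sum_{C\subseteq Q}h(R_C)+\sum_{b}\Phi(b,p(b))\Big\}.\tag{4}$$

Here $b$ ranges over the non-top junctions of $Q$. The minimum is over the admissible configurations of $Q$ with $p(a)=r$, and it is infinite if there are none.

Configurations of different blocks interact only through the labels of shared junctions. Evaluating (4) from the leaves of the block tree upward therefore gives the least cost of a plan as $\min_r\Phi(a_0,r)$. Backtracking produces the plan, and by Lemma 3 its set (3) is optimal. □

## 3. Insights into Problem Complexity

In this section, we show that the restrictions in Theorem 1 are necessary. Each reduction asks for a solution whose cost is at most a given threshold. A node is *barred* if its placement cost is the threshold plus one. All numbers in the reductions are polynomially bounded. We use the NP-completeness of vertex cover, even on planar graphs, and the strong NP-completeness of 3-partition (Garey and Johnson 1979).

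### 3.1. Free Regenerator Usage

There are two basic ways for a block to have many chains. The first is a ring with many branching nodes. The *$r$-sunlet* is a cycle on $r\ge3$ nodes with one leaf attached to each node.

**Theorem 2.** *RLP-FON-U with $\eta=0$ is strongly NP-hard on sunlets.*

**Proof.** Let $F$ be a graph on $\{1,\dots,q\}$ with $q\ge3$, and ask for a vertex cover of size at most $k$. Take a circle of circumference $2q$, and set $\Delta=2q+1$. The instance is as follows.

- For each vertex $i$, a leaf $r_i$ is attached at position $2i$ by an edge of length $q$.
- For each edge $\{i,j\}$ with $w=j-i>0$, a leaf $s_{ij}$ is attached at position $i+j$ by an edge of length $q+1-w$. A leaf $t_{ij}$ is attached at the opposite point by an edge of length $w+1$.
- Every leaf has its own ring node. Ring nodes at the same position are joined consecutively by edges of length zero.
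- The demands are the pairs $(s_{ij},t_{ij})$.
- Each $r_i$ costs one, all other nodes are barred, and the threshold is $k$.

Distinct leaves $r_i$ are at distance at least $2q+2$, and $\operatorname{dist}(s_{ij},t_{ij})=2q+2$. So a demand is served exactly when a single chosen leaf $r_u$ is within reach of both of its ends.

Let $\delta$ be the distance along the circle between positions $i+j$ and $2u$. Then

$$\operatorname{dist}(s_{ij},r_u)=\Delta+\delta-w,\qquad\operatorname{dist}(t_{ij},r_u)=\Delta+w-\delta.$$

Both are at most $\Delta$ exactly when $\delta=w$, that is, when $u\in\{i,j\}$. Hence the feasible sets without barred nodes are precisely the vertex covers of $F$. □

The rescaling in Section 2.2 removes the zero lengths if desired. The second way to have many chains is to join two nodes by many parallel routes.

**Theorem 3.** *RLP-FON-U with $\eta=0$ is strongly NP-hard on the connected subgraphs of subdivisions of the graphs $K_{2,r}$.*

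**Proof.** A 3-partition instance consists of integers $a_1,\dots,a_{3m}$ with $W/4<a_i<W/2$ and sum $mW$. It asks for a partition into $m$ groups of sum $W$. Put $M=2mW$, $\Delta=8M$ and

$$P=\{2Wj+c:\ 0\le j<m,\ 1\le c\le W\}.$$

Thus $P\subseteq\{1,\dots,M\}$ consists of $m$ runs of $W$ consecutive integers, and successive runs are separated by $W$ missing integers. The instance is as follows.

- Nodes $x$ and $y$ are joined by $3m$ internally disjoint branches. Branch $i$ has length $12M-a_i+1$.
- Measured from $x$, branch $i$ has a node $u_i$ at $3M$ and *candidates* $r_{i,p}$ at $6M+p$ for $p=1,\dots,M$.
- A pendant path at $x$ has a node $s_c$ at distance $2M-c$ from $x$ for each $c\in P$. A pendant path at $y$ has a node $t_c$ at distance $2M+c$ from $y$ for each $c\in P$.
- The demands are $(u_i,y)$ for all $i$ and $(s_c,t_c)$ for all $c\in P$.
- Candidates cost one, all other nodes are barred, and the threshold is $3m$.

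The network is a subdivision of $K_{2,3m+1}$ with one edge deleted. Since $\operatorname{dist}(x,y)>11M$, we have

$$\operatorname{dist}(r_{i,p},x)=6M+p,\qquad\operatorname{dist}(r_{i,p},y)=6M-p-a_i+1>4M.$$

Consequently, candidates on different branches are not within reach, and every candidate is within reach of $y$. Node $u_i$ is within reach of the candidates on branch $i$. It is not within reach of any other candidate or of $y$.

A solution within the threshold must therefore choose exactly one candidate $r_{i,p_i}$ on each branch. Any such choice serves all demands $(u_i,y)$.

The nodes $s_c$ and $t_c$ are not within reach, so their demand is served exactly when one chosen candidate is within reach of both. By the displayed distances, this means that $p_i\le c\le p_i+a_i-1$ for some $i$. The question is thus whether intervals of $a_1,\dots,a_{3m}$ consecutive integers can be placed so as to cover $P$.

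No such interval meets two runs, and the interval sizes sum to $|P|$. In a cover, the intervals meeting each run therefore have total size exactly $W$, which gives a 3-partition. Conversely, a 3-partition lets us tile each run. □

Next, we examine the exponent in Theorem 1. Chen et al. (2006) prove that, unless the Exponential Time Hypothesis (ETH) fails, no algorithm finds a $k$-clique in a $q$-vertex graph in time $f(k)q^{o(k)}$ for a computable $f$. Our reduction tests two values for equality along oppositely directed paths, in the spirit of a gadget of Fomin et al. (2020).

**Theorem 4.** *Unless ETH fails, no algorithm solves RLP-FON-U with $\eta=0$ in time $f(\kappa)\,|I|^{o(\kappa)}$, where $f$ is computable and $|I|$ is the input length. This holds even on series-parallel networks.*

**Proof.** Let $F$ be a graph on $\{1,\dots,q\}$, and let $k\ge2$. We may assume that $q\ge3$ and that vertex $1$ is isolated. Set $\Delta=2q-1$, and create two hubs $z_1,z_2$. For each $g\in\{1,2\}$ and $i\in\{1,\dots,k\}$, add:

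- paths $v_{g,i,1},\dots,v_{g,i,q}$ and $t_{g,i,1},\dots,t_{g,i,q}$ with unit edges;
- edges $\{v_{g,i,1},t_{g,i,q}\}$ and $\{v_{g,i,q},t_{g,i,1}\}$ of length $q+1$;
- edges $\{z_g,v_{g,i,1}\}$ and $\{z_{3-g},t_{g,i,1}\}$ of length $q$.

The network is series-parallel and has $\kappa=8k$. Hubs cost zero, $v$-nodes cost one, $t$-nodes are barred, and the threshold is $2k$. There are two kinds of demands:

- $(t_{g,i,1},z_g)$ for all $g$ and $i$;
- $(t_{1,i,a},t_{2,j,b})$ whenever $i=j$ and $a\ne b$, or $i\ne j$ and $\{a,b\}$ is not an edge of $F$.

A path of length at most $\Delta$ uses at most one non-unit edge. In particular, no demand has its ends within reach. The shortest path from $v_{g,i,x}$ to $t_{g,i,a}$ with one non-unit edge has length $2q-|x-a|$. So these two nodes are within reach exactly when $x\ne a$.

We may assume that both hubs are chosen. Let $R_g$ consist of $z_g$ and the chosen nodes $v_{g,i,x}$. Every node of $R_g$ is within reach of $z_g$, and no node of $R_1$ is within reach of a node of $R_2$. Node $t_{g,i,a}$ is always within reach of $z_{3-g}$. It is within reach of a node of $R_g$ exactly when some $v_{g,i,x}$ with $x\ne a$ is chosen.

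The demands of the first kind and the threshold thus force exactly one choice $x_{g,i}\in\{2,\dots,q\}$ for each pair $(g,i)$. A demand of the second kind is then served exactly when $x_{1,i}\ne a$ or $x_{2,j}\ne b$. All these demands are served if and only if $x_{1,i}=x_{2,i}$ for all $i$ and these $k$ vertices are pairwise adjacent in $F$.

The instance has size polynomial in $q$ and $k$, and $\kappa=8k$. The claim follows. □

### 3.2. Positive Usage Costs

With $\eta>0$, the number of stops matters. We show that a single path can then simulate a two-dimensional routing problem. That problem resembles the generalized Manhattan connection problem, which Antoniadis et al. (2021) prove to be NP-hard.

We need the following result of Rosenstiehl and Tarjan (1986) and Tamassia and Tollis (1986). Every planar graph has a *visibility representation* with integer coordinates of linear size, computable in polynomial time. The vertices are pairwise disjoint horizontal bars. Each edge is a vertical segment that joins the bars of its ends and meets no other bar.

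**Theorem 5.** *For every fixed rational $\eta>0$, RLP-FON-U is strongly NP-hard on paths and on rings, even when all edges have length one.*

**Proof.** Let $F=(V_F,E_F)$ be planar, and ask for a vertex cover of size at most $k$. Take a visibility representation in which the bar of $v$ has ordinate $y(v)\ge0$ and occupies the columns $a_v,\dots,b_v$ within $\{1,\dots,m\}$. By doubling all abscissas and extending each bar one unit to the right, we may assume that $a_v<b_v$. Edge $e$ lies in column $c(e)$ and has an *upper* and a *lower* end. Let $\operatorname{up}(v)$ be the number of edges whose upper end is $v$.

*The network.* Put $\Delta=3\max_v y(v)+3$. The network is the unit-length path on the nodes $0,1,\dots,(m+2)\Delta-1$. For $0\le y<\Delta$, we write $(c,y)$ for node $c\Delta+y$, and we call $c$ its column and $y$ its height.

Nodes whose columns differ by two or more are not within reach. The nodes $(c,y)$ and $(c+1,y')$ are within reach exactly when $y'\le y$.

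A light-path from column $c$ to column $c'\ge c+2$ thus has at least $c'-c-1$ stops. We call it *tight* if equality holds. A tight light-path visits the successive columns once each, with nonincreasing heights.

*Nodes and costs.* Put

$$A=|E_F|+k+1,\qquad K_0=A\sum_{v\in V_F}(b_v-a_v+2),\qquad K=K_0+|E_F|+k.$$

- For each vertex $v$ and each column $c\in[a_v,b_v]$, there is a *low node* $(c,3y(v))$ and a *high node* $(c,3y(v)+1)$. These form the *track* of $v$.
- Track nodes cost $A$, with two exceptions. The first high node of $v$ costs $2A+1$, and the last low node of $v$ costs $2A+\operatorname{up}(v)$.
- Each edge $e$ with lower end $v$ has a *link node* $(c(e),3y(v)+2)$ of cost one. Distinct edges have distinct link nodes, because no edge passes through a bar.
- All other nodes are barred.

*Demands.*

- For each vertex $v$, there is a demand from $(a_v-1,\,3y(v)+1)$ to $(b_v+1,\,3y(v))$.
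- For each edge $e$ with upper end $u$, lower end $v$ and column $c$, there are two demands. The first goes from $(c-1,\,3y(u))$ to $(c+1,\,3y(v)+2)$. The second goes from $(c-1,\,3y(v)+2)$ to $(c+1,\,3y(v)+1)$.

Let $q^*$ be the total number of stops when all light-paths are tight. For now, set $\eta=K+1$, and let the threshold be $K+\eta q^*$. A set $R$ meets the threshold exactly when $h(R)\le K$ and every demand has a tight light-path with its stops in $R$.

*Vertex demands.* Let $R$ meet the threshold. A tight light-path for the demand of $v$ uses one node of the track of $v$ in each of its columns, with the high nodes preceding the low nodes. It uses the first high node or the last low node. Its stops therefore cost at least $A(b_v-a_v+2)$.

These lower bounds sum to $K_0$, and $K<K_0+A$. Hence $R$ contains no further track node, and no track uses both of its exceptional nodes. So $R$ contains exactly the high nodes or exactly the low nodes of each track. Let $S$ be the set of vertices whose low nodes are chosen. The tracks cost

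$$K_0+|V_F\setminus S|+\sum_{u\in S}\operatorname{up}(u).$$

*Edge demands.* Consider an edge $e$ with upper end $u$ and lower end $v$. Its vertical segment meets no other bar. Hence the only unbarred stops for a tight light-path of its first demand are the link node of $e$ and the low node of $u$ in column $c(e)$. For its second demand, they are the link node and the high node of $v$ in that column. The link node is therefore needed unless $u\in S$ and $v\notin S$.

Let $e(S)$ be the number of edges with both ends in $S$. The number of edges whose link node is not needed is $\sum_{u\in S}\operatorname{up}(u)-e(S)$. For any $S\subseteq V_F$, the corresponding tracks and the needed link nodes thus give tight light-paths for all demands, at placement cost

$$K_0+|E_F|+|V_F\setminus S|+e(S).$$

The threshold can be met if and only if $|V_F\setminus S|+e(S)\le k$ for some $S$. This is equivalent to the existence of a vertex cover of size at most $k$. In one direction, take $S$ to be the complement of the cover. In the other, add to $V_F\setminus S$ one end of each edge inside $S$.

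To obtain a ring, join the two ends of the path by a new path of $\Delta+1$ unit edges whose interior nodes are barred. The same pairs of old nodes remain within reach. Finally, to obtain a prescribed usage cost $\eta_0>0$, multiply all costs and the threshold by $\eta_0/(K+1)$. □

Since RLP-FON-U is a special case of RLP-FON, this also sharpens the statement of Theorem 2 of Yıldız and Karaşan (2017), from trees to paths and from ordinary to strong NP-hardness. Their reduction uses capacities and has $\eta=0$, whereas ours uses no capacities and has $\eta>0$.

### 3.3. Classification of Topologies

We now show that the two families in Theorems 2 and 3 are the only obstructions when $\eta=0$. We use Proposition 9.4.2 of Diestel (2017): for every $r\ge3$ there is a number $f(r)$ such that every 2-connected graph with at least $f(r)$ nodes contains a subdivision of the $r$-cycle or of $K_{2,r}$.

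**Lemma 4.** *A topology class on which $\kappa$ is unbounded contains all sunlets or all graphs $K_{2,r}$.*

**Proof.** Fix $r\ge3$, and assume without loss of generality that $f(r)\ge3$. Choose a graph $G$ in the class with a block $Q$ that has more than $r\binom{f(r)}2$ chains. If $r$ chains have the same two ends, then a subdivision of $G$ contains a subdivision of $K_{2,r}$, so $K_{2,r}$ belongs to the class.

Otherwise, $Q$ has at least $f(r)$ junctions. Let $H$ be the simple graph on these junctions in which two are adjacent if a chain joins them. A cut node of $H$ would be a cut node of $Q$, so $H$ is 2-connected. Moreover, $G$ contains a subdivision of $H$. If $H$ contains a subdivision of $K_{2,r}$, then $K_{2,r}$ again belongs to the class.

In the remaining case, $G$ has a cycle through $r$ junctions of $Q$. Since $Q$ has more than two junctions, none of them was declared artificially in Definition 2. Each therefore has degree at least three in $G$. After every edge of $G$ is subdivided twice, these $r$ nodes have distinct neighbors outside the cycle. The cycle together with the edges to these neighbors is a subdivision of the $r$-sunlet, so the $r$-sunlet belongs to the class.

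One of the two outcomes occurs for infinitely many $r$. Each member of either family contains a subdivision of every smaller member, so the class contains the whole family. □

**Theorem 6.** *Let $\mathcal G$ be a topology class containing a graph with an edge, and consider RLP-FON-U on the networks in $\mathcal G$.*

*(i) With $\eta=0$, the problem is solvable in polynomial time if $\kappa$ is bounded on $\mathcal G$, and it is strongly NP-hard otherwise.*

*(ii) With any fixed rational $\eta>0$, the problem is strongly NP-hard.*

**Proof.** If $\kappa$ is bounded, Theorem 1 applies. If it is unbounded, Lemma 4 and the closure properties show that $\mathcal G$ contains all the networks of Theorem 2 or all those of Theorem 3. This proves (i). The class contains a single edge and hence every path, so (ii) follows from Theorem 5. □

## 4. Conclusions

This study places the path and ring theorems of Yıldız and Karaşan (2017) within a complete classification of topology classes for RLP-FON-U with node-dependent placement costs. When usage is free and P ≠ NP, a topology class is tractable exactly when its blocks have a bounded number of chains. Under ETH, the best attainable exponent is linear in that number. When usage has a positive cost, even the paths are NP-hard.

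The algorithm is meant to locate this boundary, and we have not tried to minimize the constant in its exponent. All our reductions use node-dependent placement costs, so the corresponding classification for unit costs remains open. The same is true for graph classes that are not closed under subdivision.
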